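# Online Job Offloading with Resizing and Eviction: A Tight Ratio of 1/4 for Small Jobs over Any Number of Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

In Mobile Edge Computing (MEC), an offloaded job may cross a wireless channel, several backhaul links and several servers, and only its total delay has to meet the deadline. When resource demands are fixed, the competitive ratio of every online admission algorithm tends to zero as the number of resources per job grows. We show that this dependence disappears when offloading and resource allocation are decided jointly.

We assume divisible resources, stage times inversely proportional to the allocated share, and a controller that may resize shares and evict jobs but may not migrate them. Let $\varepsilon<1$ bound the fraction of its deadline that a job needs when it runs alone. For $\varepsilon\le 1/400$, we give a deterministic algorithm that obtains a fraction $\frac14-5\sqrt\varepsilon$ of the optimal offline utility, for any network, utilities and arrival order. No algorithm, even a randomized one, guarantees more than $\frac14$ on all networks. Over the whole range $0<\varepsilon<1$, the optimal ratio is $\Theta(1-\varepsilon)$ for randomized algorithms and $\Theta((1-\varepsilon)^2)$ for deterministic ones. If either resizing or eviction is forbidden, no constant ratio is possible.

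## 1 Introduction

An MEC controller makes two decisions for each job. *Job offloading* selects the channel, route and servers that the job uses. *Resource allocation* selects how much of each it receives. The two are coupled through the deadline, since a job that is slowed at a congested resource can recover the time elsewhere.

Gao and Easwaran [1] studied the joint problem with two resources per job and gave a $\frac16$-approximation for the total utility. They left online operation under changing network conditions to future work. Gao et al. [2] later obtained a $\frac1{10}$-approximation that allows forwarding between servers, but ignores contention in the backhaul. Both algorithms see all jobs in advance. This raises the question of whether a constant guarantee survives when jobs arrive online and compete for every resource on their routes.

For fixed demands, it does not. With one resource per job, small demands and eviction, the optimal competitive ratio is $1-1/e$ [3]. In networks, the classical admission algorithm loses a logarithmic factor [4]. The closest result to our setting is due to Chan et al. [5], who allow eviction and let each job use $\kappa$ resources. If demands are bounded away from the capacities, the best deterministic ratio is $\Theta(1/\kappa)$. Even for arbitrarily small demands, no algorithm achieves more than $O(\log\log\kappa/\log\kappa)$.

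In this paper, we show that joint allocation removes the dependence on $\kappa$, and we determine the ratio that remains. In our model, resources are divisible and each stage takes time inversely proportional to its share. The controller may resize shares and evict jobs. Each job, running alone, needs at most a fraction $\varepsilon$ of its deadline. Our results are as follows.

- **Small jobs.** A deterministic algorithm, $\mathtt{BidAssign}$, is $(\frac14-5\sqrt\varepsilon)$-competitive for $\varepsilon\le1/400$, and no randomized algorithm exceeds $\frac14$. If the algorithm has $s\in[1,2]$ times the capacity of the optimum, the optimal ratio tends to $s/4$ as $\varepsilon\to0$ (Theorems 1 and 3). The result extends to finite lifetimes and varying channels, when these are known at each job's release and utility accrues per time slot (Corollary 1).
- **Jobs with any positive slack.** For every $\varepsilon<1$, the optimal ratio is $\Theta(1-\varepsilon)$ with randomization and $\Theta((1-\varepsilon)^2)$ without it (Theorems 2 and 3). The algorithm also handles measured running times without superlinear speedup, if completion times may grow by a factor $1+\delta$ (Corollary 2).
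- **Both operations are needed.** Without resizing, or without eviction, no constant ratio exists (Theorem 4).

To the best of our knowledge, these are the first worst-case online guarantees for joint offloading and allocation that are independent of the network, the number of resources per job and the range of utilities. Our model differs from that of [1], which has integer resource units and arbitrary processing-time tables, so the ratios are not directly comparable.

Several ingredients come from earlier work. Square-root capacity assignment goes back to Kleinrock [6] and was used for MEC by Jošilo and Dán [7]. Sharing in proportion to bids is Kelly's mechanism [8]. The constant $4$ also appears in primal–dual algorithms for quadratic objectives [9, 10]. Those results control an aggregate cost, whereas here every active job must meet its own deadline at all times. Our main new step is a deterministic rule for raising and withdrawing bids, which enforces all deadlines at vanishing additional loss. Our second algorithm admits jobs with low interference and prunes them by Markov's inequality, as in wireless capacity maximization [11].

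## 2 System Model and Problem Formulation

### 2.1 System Architecture

The system has a finite set $\mathcal R$ of divisible resources, each of capacity $1$. Job $j$ has a finite set $\mathcal L_j$ of placements.

**Definition 1 (Placement).** A placement $\ell$ consists of a utility $u_\ell\ge0$ and workloads $a_{\ell r}\ge0$ for $r\in\mathcal R$. With shares $z_r$, it meets its deadline if
$$\sum_{r:\,a_{\ell r}>0}\frac{a_{\ell r}}{z_r}\le1. \tag{1}$$
Its *density* is $\sum_r a_{\ell r}$.

Thus $a_{\ell r}$ is the time spent on $r$ with the whole resource, as a fraction of the deadline. The offloading time in [1] has this form. Delays that do not depend on the allocation, such as propagation or a serial part of the computation, are subtracted from the deadline before normalizing. A soft deadline with finitely many utility levels is modeled by one placement per level.

Unless stated otherwise, all densities are at most a known $\varepsilon\in(0,1)$. A placement that can meet its deadline with at most a share $\varepsilon$ of each resource satisfies this bound.

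### 2.2 Problem Formulation

**Definition 2 (Feasible Solution).** A feasible solution is a set of jobs, each with one placement and shares satisfying (1), such that the shares on every resource sum to at most $1$.

Jobs arrive one at a time. On each arrival, the algorithm rejects the job or admits it with one placement, which is never changed. It may then evict jobs and resize shares, after which the active jobs must form a feasible solution. Rejected and evicted jobs never return and yield no utility.

Let $\mathrm{ALG}$ be the utility of the jobs active at the end, and let $\mathrm{OPT}$ be the largest utility of any feasible solution. An algorithm is *$\rho$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\rho\,\mathrm{OPT}$ for every system and every job sequence fixed in advance. The guarantee then holds after every arrival. An algorithm *with capacity $s$* may allocate a total of $s$ on each resource, while $\mathrm{OPT}$ still has capacity $1$.

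**Table 1: Notation**

| Symbol | Definition |
|---|---|
| $w_\ell$ | $\sqrt{u_\ell}$ |
| $v_\ell$ | the vector $(\sqrt{a_{\ell r}})_{r\in\mathcal R}$, whose squared norm is the density |
| $u_j,w_j,v_j$ | the values for the placement chosen for job $j$ |
| $\mathcal A$, $\mathcal S$ | the jobs ever admitted, and the jobs currently active |
| $\varphi$, $\psi$ | the price vector and the total bid vector |

Norms are Euclidean, and inequalities between vectors are coordinatewise. The following lemma underlies both the algorithms and the impossibility results.

**Lemma 1.** *If a set $\mathcal Q$ of placed jobs is feasible with capacity $s$, then $\sum_{j\in\mathcal Q}\langle v_j,\varphi\rangle^2\le s\|\varphi\|^2$ for every $\varphi\in\mathbb R^{\mathcal R}$.*

*Proof.* By Cauchy–Schwarz over the resources used by $j$, and by (1),
$$\langle v_j,\varphi\rangle^2\le\Big(\sum_r \frac{a_{jr}}{z_{jr}}\Big)\Big(\sum_r z_{jr}\varphi_r^2\Big)\le\sum_r z_{jr}\varphi_r^2.$$
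Sum over $j$ and use $\sum_j z_{jr}\le s$. ∎

## 3 Bidding Assignment Algorithm

In this section, $\varepsilon\le1/400$. Put
$$h=\sqrt\varepsilon\le\frac1{20},\qquad \Lambda=\frac1{8h}-1>0.$$

$\mathtt{BidAssign}$ gives each admitted job a bid $b_j\ge0$. The total bid vector is always $\psi=\sum_{j\in\mathcal A}b_jv_j$. The algorithm also keeps a price vector $\varphi\ge\psi$ that never decreases. We write $y_j=\langle v_j,\varphi\rangle$ for the current price of job $j$.

An active job receives the share $b_jv_{jr}/\varphi_r$ of resource $r$. Its completion time is then $y_j/b_j$, so it is late exactly when its price exceeds its bid.

A late job must raise its bid or leave. A withdrawn bid leaves a reserve in $\varphi-\psi$, which lets other jobs raise their bids without raising prices. The choice is governed by
$$G_j=w_j-\langle v_j,\psi\rangle+\Lambda\langle v_j,\varphi-\psi\rangle,$$
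which favors a raise when there is a reserve on the job's resources.

**Algorithm 1: $\mathtt{BidAssign}$.** Initially $\varphi=0$ and $\mathcal A=\mathcal S=\emptyset$. On the arrival of job $i$:

1. Choose $\ell\in\mathcal L_i$ maximizing $u_\ell-\langle v_\ell,\varphi\rangle^2$. If this value is not positive, reject $i$ and stop.
2. Add $i$ to $\mathcal A$ and $\mathcal S$ with placement $\ell$. Set $b_i\leftarrow w_i$ and $\varphi\leftarrow\varphi+w_iv_i$.
3. While some $j\in\mathcal S$ has $y_j>b_j$, apply the first rule that matches:
   - (a) If $y_j\ge4w_j$, evict $j$ and leave $b_j$ unchanged.
   - (b) If $G_j<0$, evict $j$ and set $b_j\leftarrow0$.
   - (c) Otherwise set $b_j\leftarrow(1+h)y_j$, and then $\varphi\leftarrow\max\{\varphi,\psi\}$ coordinatewise.
4. Give each $j\in\mathcal S$ the share $b_jv_{jr}/\varphi_r$ of every resource $r$ it uses.

Every step preserves $\varphi\ge\psi$, and no step decreases $\varphi$. Rule (c) multiplies a bid by more than $1+h$ and leaves it below $4(1+h)w_j$. It therefore applies $O(1/h)$ times to each job, and the loop terminates. Afterwards every active job meets its deadline. The shares on any resource $r$ in use sum to at most $\psi_r/\varphi_r\le1$, so the solution is feasible.

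For $j\in\mathcal A$, let $c_j$ be the value of $\langle v_j,\varphi\rangle$ just before its admission, and let $\beta_j=u_j-c_j^2>0$. Put $\beta_j=0$ for rejected jobs, and define
$$D=\|\varphi\|^2+2\sum_j\beta_j.$$

**Lemma 2.** *After every arrival, $\mathrm{ALG}\ge(\frac14-5h)D$. This holds however line 1 selects placements, provided that each admitted job has $c_j<w_j$.*

*Proof.* Let $U=\sum_{j\in\mathcal A}u_j$. Admitting $j$ increases $\|\varphi\|^2$ by at least $2w_jc_j\ge c_j^2$, and no step decreases $\|\varphi\|^2$. Since $u_j=\beta_j+c_j^2$,
$$U\le D. \tag{2}$$
We track the potential
$$\Pi=\sum_{j\in\mathcal A}b_jw_j-\frac12\|\psi\|^2-\frac\Lambda2\|\varphi-\psi\|^2,$$
which is initially zero.

**Admissions.** Line 2 leaves $\varphi-\psi$ unchanged. Since $\psi\le\varphi$ and $v_j\ge0$, admitting $j$ changes $\Pi$ by
$$w_j^2-w_j\langle v_j,\psi\rangle-\frac{u_j}2\|v_j\|^2\ \ge\ w_j(w_j-c_j)-\frac{h^2u_j}2\ \ge\ \frac{\beta_j}2-\frac{h^2u_j}2.$$
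The last step uses $w(w-c)-\frac12(w^2-c^2)=\frac12(w-c)^2$.

**Bid changes.** Rule (a) does not change $\Pi$. Changing $b_j$ by $t$ with $\varphi$ fixed changes $\Pi$ by exactly
$$tG_j-\frac{1+\Lambda}2\,t^2\|v_j\|^2.$$
Rules (b) and (c) both have $tG_j\ge0$, so this change is at least $-ht^2/16$. The update of $\varphi$ in rule (c) replaces the negative coordinates of $\varphi-\psi$ by zero, which cannot decrease $\Pi$.

The raises of $b_j$ sum to at most $4(1+h)w_j$. There is at most one withdrawal, and its size obeys the same bound. Hence the squares of all changes to $b_j$ after admission sum to at most $32(1+h)^2u_j$. Including its admission, job $j$ causes a loss of at most
$$\Big(2h(1+h)^2+\frac{h^2}2\Big)u_j\le\frac{9h}4u_j,$$
where we used $h\le1/20$. Together with (2), this gives
$$\Pi\ge\frac12\sum_j\beta_j-\frac{9h}4D. \tag{3}$$

**Utility of the active jobs.** Consider $b_j(w_j-y_j/4)$ for $j\in\mathcal A$, and recall that $y_j$ never decreases.

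- If $j$ was evicted, this quantity is at most zero, because either $y_j\ge4w_j$ or $b_j=0$.
- If $j$ is active and its bid was never raised, it is at most $u_j$.
- Otherwise $b_j\le(1+h)y_j$, so it is at most $(1+h)\max_y y(w_j-y/4)=(1+h)u_j$.

Summing over $\mathcal A$ gives
$$(1+h)\mathrm{ALG}\ \ge\ \sum_{j\in\mathcal A}b_jw_j-\frac14\langle\psi,\varphi\rangle\ =\ \Pi+\frac12\|\psi\|^2+\frac\Lambda2\|\varphi-\psi\|^2-\frac14\langle\psi,\varphi\rangle.$$
With $\sigma=\varphi-\psi$, the terms after $\Pi$ equal
$$\frac14\|\varphi\|^2-\frac34\langle\varphi,\sigma\rangle+\frac1{16h}\|\sigma\|^2=\Big(\frac14-\frac{9h}4\Big)\|\varphi\|^2+\frac1{16h}\|\sigma-6h\varphi\|^2.$$
By (3) and $\|\varphi\|^2\le D$, we obtain $(1+h)\mathrm{ALG}\ge(\frac14-\frac{9h}2)D$. The lemma follows from $(1+h)(\frac14-5h)\le\frac14-\frac{9h}2$. ∎

**Theorem 1.** *For $\varepsilon\le1/400$, $\mathtt{BidAssign}$ is $(\frac14-5\sqrt\varepsilon)$-competitive. With capacity $s\in[1,2]$, it is $s(\frac14-5\sqrt\varepsilon)$-competitive.*

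*Proof.* With capacity $s$, run the algorithm on the workloads $a_{\ell r}/s$ and multiply its shares by $s$. Let $v_\ell$ denote the rescaled vectors.

Suppose an optimal solution $\mathcal Q$ gives job $j$ the placement $\ell(j)$. By line 1 and the monotonicity of $\varphi$, the final prices satisfy
$$u_{\ell(j)}\le\beta_j+\langle v_{\ell(j)},\varphi\rangle^2.$$
In the rescaled instance, $\mathcal Q$ is feasible with capacity $1/s$. Lemma 1 and $s\le2$ give
$$\mathrm{OPT}\le\sum_j\beta_j+\frac{\|\varphi\|^2}s\le\frac Ds.$$
Now apply Lemma 2. ∎

*Time Complexity.* Suppose there are $n$ jobs and $L$ placements in total, each using at most $\kappa$ resources. The loop runs $O(n/\sqrt\varepsilon)$ times overall. The algorithm therefore uses $O(\kappa(L+n^2/\sqrt\varepsilon))$ real arithmetic operations, including square roots.

*Changing Network Conditions.* Consider a variant in which time is divided into slots. Each placement specifies a utility $u_{\ell t}$ and a workload vector, with square root $v_{\ell t}$, for every slot $t$ of the job's finite lifetime. These data are revealed at the job's release, before its first slot. The placement is fixed at release, both online and in the optimum. In each slot, a feasible subset of the placed jobs is served and earns that slot's utility. A job skipped in one slot may be served in another.

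**Corollary 1.** *If all densities in this variant are at most $\varepsilon\le1/400$, it has a deterministic $(\frac14-5\sqrt\varepsilon)$-competitive algorithm.*

*Proof.* Keep one copy of $\mathtt{BidAssign}$ per slot, with prices $\varphi_t$. Choose the placement maximizing $\sum_t\max\{0,u_{\ell t}-\langle v_{\ell t},\varphi_t\rangle^2\}$, and admit it in those copies whose term is positive. In slot $t$, serve the active set of copy $t$. Applying Lemma 1 to each slot, as in Theorem 1, gives $\mathrm{OPT}\le\sum_tD_t$. Lemma 2 applies to each copy. ∎

## 4 Slack Assignment Algorithm

For larger jobs we use fixed bids. $\mathtt{SlackAssign}$ has a slack parameter $\delta\in(0,1]$ and an integer parameter $q\ge1$. Put $\gamma=\delta/3$. The total bid vector is $\psi=\sum_{j\in\mathcal A}w_jv_j$, and the *interference* of $j\in\mathcal A$ is
$$I_j=\frac{\langle v_j,\psi-w_jv_j\rangle}{w_j}.$$

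**Algorithm 2: $\mathtt{SlackAssign}$.** Initially $\varphi=0$. On the arrival of job $i$:

1. Perform $q$ trials in sequence. Each trial chooses $\ell\in\mathcal L_i$ maximizing $u_\ell-\langle v_\ell,\varphi\rangle^2/\gamma^2$. If this value is positive, the trial proposes $\ell$ and sets $\varphi\leftarrow\varphi+w_\ell v_\ell/q$. Otherwise it proposes rejection.
2. Follow the proposal of one trial, chosen uniformly and independently of earlier choices.
3. Evict every active job with $I_j>\delta$. Give each remaining job the shares $w_jv_{jr}/\psi_r$.

**Theorem 2.** *Suppose all densities are at most $1$. $\mathtt{SlackAssign}$ respects the capacities, and each active job has completion time at most its density plus $\delta$.*

- *For $q=1$, it is deterministic and $\mathrm{ALG}\ge\frac{\delta^2}{48}\mathrm{OPT}$.*
- *For $q=\lceil3/\delta\rceil$, it has $\mathbb E[\mathrm{ALG}]\ge\frac\delta{30}\mathrm{OPT}$.*

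*For densities at most $\varepsilon<1$, the choice $\delta=1-\varepsilon$ therefore gives competitive ratios $(1-\varepsilon)^2/48$ and $(1-\varepsilon)/30$.*

*Proof.* The shares on each resource sum to at most $1$. The completion time of an active job is $\langle v_j,\psi\rangle/w_j=\|v_j\|^2+I_j$. This proves the first claim.

The trials and $\varphi$ do not depend on the random choices. Let $U$ be the sum of $u_\ell/q$ over all proposals of a placement, so that $U=\mathbb E\sum_{j\in\mathcal A}u_j$. Each such proposal has $\langle v_\ell,\varphi\rangle\le\gamma w_\ell$ when it is made. Summing the increments of $\|\varphi\|^2$ gives
$$\|\varphi\|^2\le(2\gamma+1/q)U.$$
For any placement $\ell^*$ of job $j$, the final value of $u_{\ell^*}-\langle v_{\ell^*},\varphi\rangle^2/\gamma^2$ is at most the utility proposed in each trial of $j$, where rejection counts as zero. Averaging over the trials and applying Lemma 1,
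$$\mathrm{OPT}\le U+\frac{\|\varphi\|^2}{\gamma^2}\le\frac{\gamma^2+2\gamma+1/q}{\gamma^2}\,U. \tag{4}$$

Let $m_j$ be the total vector added to $\varphi$ by the trials of job $j$. It equals the expected contribution of $j$ to $\psi$. By independence,
$$\mathbb E\sum_{j\in\mathcal A}u_jI_j=2\sum_j\Big\langle m_j,\sum_{i<j}m_i\Big\rangle\le2\gamma U,$$
because $\sum_{i<j}m_i\le\varphi$ during all trials of $j$.

Interference never decreases, so every evicted job has $I_j>\delta$ at the end. The expected evicted utility is thus at most $2\gamma U/\delta=2U/3$, and $\mathbb E[\mathrm{ALG}]\ge U/3$.

For $q=1$, (4) gives the ratio $\frac{\delta^2}{3(3+\delta)^2}\ge\frac{\delta^2}{48}$. For $1/q\le\gamma$, it gives $\frac{\delta}{3(9+\delta)}\ge\frac\delta{30}$. ∎

*Measured Running Times.* An *assignment instance* in the sense of [1] has a utility, nominal shares $\bar z_r\in(0,1]$ and nominal stage times $\bar t_r>0$. We allow it to use any number of resources, and normalize its completion time to $\sum_r\bar t_r=1$. The integer program of [1] selects at most one instance per job, with nominal shares summing to at most $1$ on each resource.

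Assume that a stage with share $z$ takes time at most $\bar t_r\max\{1,\bar z_r/z\}$. This holds whenever a larger share never slows the stage and speedup is at most linear.

**Corollary 2.** *Under this assumption, with divisible resources, resizing and eviction, an online algorithm can keep every active job within $1+\delta$ times its nominal completion time, for any $\delta\in(0,1]$. The nominal utility of the active jobs is at least $\delta^2/48$ times the optimum of the integer program deterministically, or $\delta/30$ times it in expectation.*

*Proof.* Run $\mathtt{SlackAssign}$ with $a_r=\bar t_r\bar z_r$. All densities are at most $1$, and every solution of the integer program is feasible in the sense of Definition 2. Theorem 2 gives the utility bounds.

For an active job $j$, put $o=\psi-w_jv_j$. Its shares satisfy $1/z_r=1+o_r/(w_jv_{jr})$. Since $\bar z_r\le1$,
$$\sum_r\bar t_r\max\{1,\bar z_r/z_r\}\le\sum_r\bar t_r\Big(1+\frac{\bar z_ro_r}{w_jv_{jr}}\Big)=1+I_j\le1+\delta.\qquad∎$$

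## 5 Optimality of the Guarantees

The bounds in this section hold regardless of computational power. Most of them use the following random instance, which has integer parameters $k\ge2$, $d$, $T$ and $N$, and a density $\mu\le1/N$.

The resources are the arrays $\omega\in[k]^{T\times d}$, where $[k]=\{1,\dots,k\}$. Draw hidden indices $i_1,\dots,i_T$ independently and uniformly from $[d]$, and define
$$R_t=\{\omega:\omega_{\tau,i_\tau}\ne1\text{ for all }\tau<t\},\qquad S_{t,i}=\{\omega\in R_t:\omega_{t,i}=1\}.$$
With $g=\sqrt{1-1/k}$, we have $|S_{t,i}|=|\mathcal R|\,g^{2(t-1)}/k$.

In round $t=1,\dots,T$, there arrive $N$ jobs of utility $1$. Each has $d$ placements. Placement $i$ has workload $\mu/|S_{t,i}|$ on every resource of $S_{t,i}$ and zero elsewhere.

The sets $S_{t,i_t}$ are pairwise disjoint. All jobs can therefore be served with shares $1/N$, and $\mathrm{OPT}=NT$.

Call a job of round $t$ *lucky* if the algorithm gives it placement $i_t$, and *unlucky* if it gives it another placement. The input up to round $t$ is independent of $i_t$. Hence the expected number of lucky jobs is at most $NT/d$. A bound on the expected utility over the hidden indices implies the same bound for some fixed job sequence.

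### 5.1 Limits on the Competitive Ratio

**Theorem 3.** *Let $0<\varepsilon<1$. The following statements hold even if all utilities equal $1$.*

1. *No randomized algorithm with capacity $s$ has a competitive ratio above $s/4$.*
2. *Every randomized algorithm with capacity $1$ has competitive ratio $O(1-\varepsilon)$.*
3. *Every deterministic algorithm with capacity $1$ has competitive ratio $O((1-\varepsilon)^2)$.*

*Proof.* **Part 1.** Take $N=\lceil1/\varepsilon\rceil$ and $\mu=1/N$. Define $\varphi=g^{-(\tau-1)}$ on $S_{\tau,i_\tau}$ for each $\tau$, and $\varphi=0$ elsewhere. Then $\|\varphi\|^2=|\mathcal R|T/k$.

Consider an unlucky job on $S_{t,i}$. For a uniform $\omega\in S_{t,i}$, the entries $\omega_{\tau,i_\tau}$ with $\tau\ge t$ are independent and uniform. Since $1/k=1-g^2$, the average of $\varphi$ on $S_{t,i}$ is
$$\sum_{\tau=t}^T\frac{g^{2(\tau-t)}}k\,g^{-(\tau-1)}=g^{-(t-1)}(1+g)(1-g^{T-t+1}).$$
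Consequently the job's vector $v$ satisfies
$$\langle v,\varphi\rangle^2=\frac{|\mathcal R|}{Nk}(1+g)^2(1-g^{T-t+1})^2.$$

Let $n_t\le N$ be the number of unlucky jobs of round $t$ that are active at the end. Lemma 1 gives
$$\sum_tn_t(1-g^{T-t+1})^2\le\frac{sNT}{(1+g)^2}.$$
Using $(1-x)^2\ge1-2x$ and $1/(1-g)\le2k$, we obtain $\sum_tn_t\le sNT/(1+g)^2+4Nk$. Adding the lucky jobs,
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le\frac s{(1+g)^2}+\frac{4k}T+\frac1d.$$
With $T=k^2$, $d=k$ and $k\to\infty$, the right side tends to $s/4$.

For the remaining parts we may assume $\varepsilon\ge4/5$, since every ratio is at most $1$. Applying Lemma 1 with $\varphi=v+v'$ shows that two jobs of density $\varepsilon$ can be active together only if
$$\langle v,v'\rangle\le1-\varepsilon. \tag{5}$$

**Part 2.** Take $N=1$, $\mu=\varepsilon$ and $T=d=k=\lfloor\varepsilon/(2(1-\varepsilon))\rfloor\ge2$. For unlucky jobs of rounds $t<t'$, on sets $S$ and $S'$, we have $|S\cap S'|=|S'|/k$. Since $g^{k-1}>e^{-1/2}>1/2$,
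$$\langle v,v'\rangle=\frac{\varepsilon|S\cap S'|}{\sqrt{|S||S'|}}=\frac\varepsilon k\,g^{t'-t}>\frac\varepsilon{2k}\ge1-\varepsilon.$$
By (5), at most one unlucky job is active. The ratio is at most $2/k=O(1-\varepsilon)$.

**Part 3.** Let $K$ be the largest integer with $2K<\varepsilon^2/(1-\varepsilon)^2$. The resources are the leaves of a complete $2K$-ary tree of depth $K$. A placement *at* a node spreads total workload $\varepsilon$ uniformly over the leaves below that node.

The adversary keeps a current node, initially the root, and releases $K$ jobs. Each job has two placements, at two children of the current node that have not been offered before. If the job is active once its arrival has been processed, its chosen node becomes the current node. Since the algorithm is deterministic, this sequence can be fixed in advance.

Placements at a node and at one of its children have inner product $\varepsilon/\sqrt{2K}>1-\varepsilon$. By (5) and induction, at most one job is active, and it is placed at the current node. The optimum gives each job a node that never becomes current. These nodes have disjoint sets of leaves, so $\mathrm{OPT}=K$. The ratio is at most $1/K=O((1-\varepsilon)^2)$. ∎

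Part 1 uses only the feasibility of the final active set. It therefore also applies to the variant in Corollary 1, with all jobs released before a single slot.

### 5.2 Necessity of Resizing and Eviction

**Theorem 4.** *Let $0<\varepsilon<1$ and $\rho>0$. No randomized algorithm is $\rho$-competitive if it never changes the shares of an active job, or if it never evicts.*

*Proof.* **No resizing.** Use the random instance with $k=2$, $N=\lceil1/\varepsilon\rceil$ and $\mu=1/N$, and let $Q=R_{T+1}$.

Consider a job admitted in round $t$. By (1), the average of $1/z_r$ over its resources is at most $N$. Hence its share is at least $1/(2N)$ on a set $H$ containing at least half of them, and $|H|\ge|R_t|/4$. Call the job *exceptional* if $|H\cap Q|<|Q|/8$.

Condition on the algorithm's random choices and on $i_1,\dots,i_{t-1}$. This fixes $H$. Using the uniform probability measure on $R_t$ and its inner product, put
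$$f=\frac{|R_t|}{|Q|}\mathbf 1_Q-1,\qquad\text{so that}\qquad\langle\mathbf 1_H,f\rangle=\frac{|H\cap Q|}{|Q|}-\frac{|H|}{|R_t|}.$$
Define $f'$ from an independent copy of $i_t,\dots,i_T$. If the two sequences differ in every position, their sets $Q$ are independent events, and $\langle f,f'\rangle=0$. The remaining case has probability at most $T/d$, and always $|\langle f,f'\rangle|\le2^T$. Therefore
$$\mathbb E\langle\mathbf 1_H,f\rangle^2\le\|\mathbb E[f\otimes f]\|=\big(\mathbb E\langle f,f'\rangle^2\big)^{1/2}\le2^T\sqrt{T/d}.$$
By Markov's inequality, the job is exceptional with probability at most $64\cdot2^T\sqrt{T/d}$. Choose $d$ so large that this is at most $1/T$. The expected number of exceptional jobs is then at most $N$.

Every other active job has average share at least $1/(16N)$ on $Q$, so there are at most $16N$ of them. The ratio is at most $17/T$, and $T$ is arbitrary.

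**No eviction.** This is the standard argument with growing utilities. On a single resource, batch $t=1,\dots,T$ contains $N=\lceil1/\varepsilon\rceil$ jobs of workload $1/N$ and utility $T^t$. Let $x_t$ be the expected fraction of batch $t$ that is admitted. Stopping after batch $t$ shows that $\rho\le x_t+1/T$. Since $\sum_tx_t\le1$, we get $\rho\le2/T$. ∎

## 6 Conclusion

This paper studied online joint offloading and resource allocation with divisible resources, stage times inversely proportional to shares, resizing and eviction. The optimal competitive ratio over all networks tends to $\frac14$ for small jobs. For general $\varepsilon<1$, it is $\Theta(1-\varepsilon)$ with randomization and $\Theta((1-\varepsilon)^2)$ without it. No constant ratio is possible once shares are frozen at admission.

The impossibility instances for these ratios use many resources per job, and we have not determined the exact ratio for a fixed number, such as the two resources of [1]. Other open questions are the exact ratio for capacity $s>2$ and the effect of unknown departure times. We have not evaluated the algorithms experimentally.
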